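\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\jac}{\mathsf{jac}}
\DeclareMathOperator{\Span}{\mathsf{Span}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Complexity Bound for\\ Computing Generic Critical Points with Gr\"obner Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the critical points of a generic nonconstant polynomial in $n$ variables under $p$ generic constraints of degree at least $2$, where $1\le p<n$. Spaenlehauer bounded the cost of computing their lexicographical Gr\"obner basis by $\delta^{O(\log A/\log G)}$ arithmetic operations. Here $\delta$ is the number of complex critical points, and $A$ and $G$ are the arithmetic and geometric means of a list built from the degrees. His proof rests on the Eagon--Northcott complex and on the Cohen--Macaulay property of determinantal rings. We replace both by a short induction, in which the last variable occurs only as a pure power in the last constraint. This gives the same degree bound and the same complexity bound for the same algorithm. One case, a linear function on a single quadric, has to be excluded from the complexity bound: we show that the bound is false there, and that the cost is polynomial in $n$.
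\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}

Let $q$ and $\F=(f_1,\ldots,f_p)$ be polynomials in $S=\Q[X_1,\ldots,X_n]$, of degrees $d_0$ and $d_1,\ldots,d_p$. For generic coefficients, the critical points of $q$ on the variety $f_1=\dots=f_p=0$ are the zeros of the ideal
$$\I(q,\F)=\langle f_1,\ldots,f_p\rangle+\langle\text{minors of size $p+1$ of }\jac(q,\F)\rangle ,$$
where $\jac(q,\F)$ is the $(p+1)\times n$ Jacobian matrix. The usual way to compute them has two steps. Row reduction of a Macaulay matrix gives a Gr\"obner basis for the graded reverse lexicographical (\emph{grevlex}) ordering \cite{Laz}. The FGLM algorithm \cite{FGLM} then converts it to the lexicographical ordering.

Spaenlehauer \cite{Spa} bounded the cost of this method for arbitrary sequences of degrees. The difficult point is to determine up to which degree the Macaulay matrix must be built. The purpose of this paper is to settle that point by an elementary argument.

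\subsection{Main results}

As in \cite{Spa}, we assume that
\begin{equation}\label{eq:hyp}
1\le p<n,\qquad d_0\ge1,\qquad d_1,\ldots,d_p\ge2 .
\end{equation}
Put $e_i=d_i-1$ and $e=\max(e_0,\ldots,e_p)$. With the convention $0^0=1$, define
\begin{align}
\delta&=d_1\cdots d_p\sum_{i_0+\dots+i_p=n-p}e_0^{i_0}\cdots e_p^{i_p},\label{eq:delta}\\
\rho&=(n-p-1)(e-1)+e_0+2(e_1+\dots+e_p).\label{eq:rho}
\end{align}
The number $\delta$ is the generic degree of $\I(q,\F)$ \cite{NR}. Let $A$ and $G$ be the arithmetic and geometric means of the list formed by $d_1,\ldots,d_p$ and $n-p$ copies of $e$.

We give a new proof of the following statement. Part (ii) is the main theorem of \cite{Spa} (Theorems~1.1 and~3.6 there), and $\rho$ is exactly the degree bound of \cite[Corollary~3.5]{Spa}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}, and let $(q,\F)$ be a generic system of degrees $d_0,\ldots,d_p$.
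\begin{enumerate}
\item[(i)] The reduced grevlex Gr\"obner basis of $\I(q,\F)$ lies in the row span of the Macaulay matrix in degree $\rho$.
\item[(ii)] If $(p,d_0,d_1)\ne(1,1,2)$, then building and reducing this matrix and applying FGLM gives a lexicographical Gr\"obner basis of $\I(q,\F)$ in
$$\delta^{O(\log A/\log G)}\quad\text{arithmetic operations in }\Q .$$
\end{enumerate}
\end{theorem}

The exception in (ii) is not made in \cite{Spa}, but it is necessary. For $(p,d_0,d_1)=(1,1,2)$ the bound would be a constant independent of $n$, which no algorithm achieves (Remark~\ref{rem:exception}). The three consequences drawn in \cite{Spa} hold without this exception.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:hyp} and put $D=\max(d_0,\ldots,d_p)$. On a generic system, the same algorithm uses $D^{O(n)}$ operations. It uses $\delta^{O(n/(n-p))}$ operations if $D\ge3$, and $n^{O(p)}$ operations if $D=2$.
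\end{corollary}

\subsection{Roadmap of the proof}

We first show that, for a generic homogeneous system, $S/\I(q,\F)$ is spanned by at most $\delta$ monomials of degree less than $\rho$ (Proposition~\ref{prop:key}). This is an open condition, so one example is enough. We take $q,f_1,\ldots,f_{p-1}$ and a form $g$ to be generic in the first $n-1$ variables, and we set
$$f_p=g+X_n^{d_p}.$$
The last column of the Jacobian matrix then has one nonzero entry. The problem splits into two problems of the same kind in $n-1$ variables, and the bounds $\delta$ and $\rho$ follow by induction.

The same monomials span the quotient for a generic inhomogeneous system. Such a system has $\delta$ critical points, so the monomials form a basis, and this gives (i). Part (ii) then reduces to estimating the number $\binom{n+\rho}{n}$ of columns of the Macaulay matrix.

\subsection{Related works}

The case $q=X_1$, $d_1=\dots=d_p$ is due to Faug\`ere, Safey El Din and Spaenlehauer \cite{FSS}. The proof of the general case in \cite{Spa} begins with a dimension count on an incidence variety. It adjoins $(p+1)n$ weighted variables, and obtains a regular sequence from the Cohen--Macaulay property of determinantal rings. It then computes a Hilbert series from the Eagon--Northcott complex, and compares it with the Hilbert series of the homogenized system. Our proof uses none of these steps. It does not reproduce the closed formula of \cite{Spa} for the Hilbert series, which the theorem does not need. The algorithm, and the final numerical estimate when $D\ge3$, follow \cite{Spa}.

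Later work by Gopalakrishnan, Neiger and Safey El Din \cite{GNS} speeds up the grevlex step, again by means of the Eagon--Northcott complex. Hauenstein, Safey El Din, Schost and Vu \cite{HSSV} solve more general determinantal systems by randomized homotopies, using a recursive degeneration of the matrix. Their bounds concern a different algorithm.

Our induction has a close relative in liaison theory. There, one studies the maximal minors of a matrix by deleting the last column and then the last row; see Kleppe, Migliore, Mir\'o-Roig, Nagel and Peterson \cite[Theorem~3.6]{KMMNP}, and especially Gorla, Migliore and Nagel \cite[Theorem~2.1]{GMN}. Adding a power of a new variable is a familiar operation in singularity theory \cite{ST}. Our observation is that this operation realizes the deletion pattern among Jacobian matrices, together with the constraints, and that two evident inclusions of ideals then suffice. The other devices are standard: checking an open condition on one example, lifting from leading forms as for Macaulay's H-bases \cite{Mac}, and recognizing a basis by counting.

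\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the notations and states the results that we quote. Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Like \cite{Spa}, it takes the number of critical points from Nie and Ranestad \cite{NR}. Section~\ref{sec:count} is optional: it derives the part of their theorem that we use from the same induction.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notations}

A \emph{system} is a tuple $(q,\F)$ of polynomials of degrees at most $d_0,\ldots,d_p$. It is \emph{homogeneous} if its members are forms of these degrees. Keeping the components of degrees $d_0,\ldots,d_p$ of a system gives a homogeneous system $(q^\infty,\F^\infty)$.

The \emph{generators} of $\I(q,\F)$ are the $f_i$ and the minors of size $p+1$. Let $S_{\le k}$ be the space of polynomials of degree at most $k$. The \emph{Macaulay matrix} in degree $k$ has one row for each product of a generator and a monomial that lies in $S_{\le k}$. Its columns are indexed by the monomials of $S_{\le k}$, in decreasing grevlex order. We write $T_k\subset S_{\le k}$ for its row span.

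For the induction we allow all $n\ge1$ and $0\le p\le n$. When $p=n$ there are no minors. We write $\delta(n,p)$ and $\rho(n,p)$ for the numbers \eqref{eq:delta} and \eqref{eq:rho}, where $e$ is the maximum of $e_0,\ldots,e_p$ for the current value of $p$. For $0<p<n$ we have
\begin{align}
\delta(n,p)&=e_p\,\delta(n-1,p)+d_p\,\delta(n-1,p-1),\label{eq:recdelta}\\
\rho(n,p)&\ge\max\{\rho(n-1,p)+e_p-1,\ \rho(n-1,p-1)+2e_p\}.\label{eq:recrho}
\end{align}
For \eqref{eq:recdelta}, separate the terms with $i_p\ge1$ from those with $i_p=0$. The first inequality in \eqref{eq:recrho} says that $e\ge e_p$. The second holds because $n-p-1\ge0$ and dropping $e_p$ does not increase $e$.

\subsection{Genericity}

A property holds for a \emph{generic} system (or a generic homogeneous system) if it holds outside the zero set of a nonzero polynomial in the coefficients. Finitely many generic properties can be satisfied at once. A Zariski open property is generic as soon as one system has it.

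\subsection{Complexity model}\label{sec:model}

We count the operations $+,-,\times,\div$ in $\Q$, and all implied constants are absolute. Besides Gaussian elimination, we use two standard algorithms.
\begin{itemize}
\item The determinant of a $k\times k$ matrix over a commutative ring can be computed with $k^{O(1)}$ ring operations and no division \cite{Ber}.
\item Given the reduced grevlex basis of an ideal $I\subset S$ with $\dim_\Q S/I=\delta$, FGLM computes its reduced lexicographical basis in $O(n\delta^3)$ operations \cite{FGLM}.
\end{itemize}

\subsection{Algebraic degree of $\I(q,\F)$}

By \cite[Theorem~2.2]{NR}, a generic system has exactly $\delta$ complex critical points. We need only one inequality.

\begin{theorem}[Nie--Ranestad]\label{thm:count}
Assume \eqref{eq:hyp}. For a generic system, $\I(q,\F)$ has at least $\delta$ zeros in $\C^n$. In particular, $\dim_\Q S/\I(q,\F)\ge\delta$.
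\end{theorem}

\section{Splitting off a variable}\label{sec:main}

\subsection{Spanning monomials and degree of regularity}

Call a homogeneous system $(q,\F)$ \emph{good} if the vector space $S/\I(q,\F)$ is spanned by a set $B$ of at most $\delta(n,p)$ monomials, all of degree less than $\rho(n,p)$.

\begin{proposition}\label{prop:key}
Let $n\ge1$, $0\le p\le n$, $d_0\ge1$ and $d_1,\ldots,d_p\ge2$. A generic homogeneous system is good.
\end{proposition}

\begin{proof}
A set $B$ as above spans the quotient if and only if, for each $k\le\max(\rho(n,p),0)$, the forms of degree $k$ are spanned by the elements of $B$ and the monomial multiples of generators that have degree $k$. These are finitely many full-rank conditions on matrices whose entries are polynomials in the coefficients. So being good is Zariski open, and it suffices to find one good system. We use induction on $n$.

If $p=0$, take $q=X_1^{d_0}+\dots+X_n^{d_0}$. The ideal is $\langle X_1^{e_0},\ldots,X_n^{e_0}\rangle$. There are $e_0^n=\delta(n,0)$ monomials outside it, each of degree at most $n(e_0-1)=\rho(n,0)-1$.

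If $p=n$, take $f_i=X_i^{d_i}$ and any $q$. There are $d_1\cdots d_n=\delta(n,n)$ monomials outside the ideal. Their degree is at most $e_1+\dots+e_n$, which is less than $\rho(n,n)$ because $e\le e_0+\dots+e_n$.

Now let $0<p<n$, and write $S'=\Q[X_1,\ldots,X_{n-1}]$ and $y=X_n$. By induction there are forms $q,f_1,\ldots,f_{p-1},g\in S'$, of degrees $d_0,\ldots,d_p$, such that the two ideals
$$J=\I(q,f_1,\ldots,f_{p-1},g),\qquad K=\I(q,f_1,\ldots,f_{p-1})$$
of $S'$ both come from good systems in $n-1$ variables. Let $B_J$ and $B_K$ be the corresponding sets of monomials. Put $f_p=g+y^{d_p}$ and $I=\I(q,\F)\subset S$. Then
$$\jac(q,\F)=\begin{bmatrix}\jac(q,f_1,\ldots,f_{p-1})&0\\ \jac(g)&d_p\,y^{e_p}\end{bmatrix}.$$
The minors that avoid the last column are the minors defining $J$. Those that use it are $d_p\,y^{e_p}$ times the minors defining $K$. Since $g=f_p-y^{d_p}$, we get
\begin{equation}\label{eq:incl}
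J\subset I+\langle y^{e_p}\rangle,\qquad y^{e_p}K\subset I .
\end{equation}

We claim that $S/I$ is spanned by
$$B=\{y^a\mu:\ 0\le a<e_p,\ \mu\in B_J\}\ \cup\ \{y^a\nu:\ e_p\le a\le2e_p,\ \nu\in B_K\}.$$
By the first inclusion in \eqref{eq:incl}, every polynomial is congruent modulo $I$ to a linear combination of the first set plus $y^{e_p}u$, for some $u\in S$. Replacing $u$ by its remainder on division by $f_p$, which is monic in $y$, we may assume that $u=\sum_{b=0}^{e_p}u_by^b$ with $u_b\in S'$. By the second inclusion, we may then replace each $u_b$ by a linear combination of $B_K$. This proves the claim.

By \eqref{eq:recdelta}, $|B|=e_p|B_J|+d_p|B_K|\le\delta(n,p)$. By \eqref{eq:recrho}, every element of $B$ has degree less than $\rho(n,p)$. So $(q,\F)$ is good.
\end{proof}

{\bf Example.} Take $n=2$, $p=1$, $d_0=3$ and $d_1=2$, so that $\delta=6$ and $\rho=4$. With $q=X_1^3$ and $g=X_1^2$, we have $J=K=\langle X_1^2\rangle$ and $I=\langle X_1^2+y^2,\ X_1^2y\rangle$. The six spanning monomials are $1,X_1$, which come from $J$, and $y,X_1y,y^2,X_1y^2$, which come from $K$.

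\subsection{Inhomogeneous systems and witness degree}

\begin{lemma}\label{lem:lift}
If a set $B$ of monomials spans $S/\I(q^\infty,\F^\infty)$, then $S_{\le k}\subset\Span(B)+T_k$ for all $k$. In particular, $B$ spans $S/\I(q,\F)$.
\end{lemma}

\begin{proof}
A generator $\gamma$ of $\I(q,\F)$ has degree at most $d_i$ if it is $f_i$, and at most $e_0+\dots+e_p$ if it is a minor. Its component of that degree is the corresponding generator $\gamma^\infty$ of $\I(q^\infty,\F^\infty)$. Let $u\in S_{\le k}$. Write its component of degree $k$ as $b+\sum_\gamma\alpha_\gamma\gamma^\infty$, with $b\in\Span(B)$ and with forms $\alpha_\gamma$ of complementary degrees. Then $\sum_\gamma\alpha_\gamma\gamma\in T_k$ and $u-b-\sum_\gamma\alpha_\gamma\gamma\in S_{\le k-1}$. We conclude by induction on $k$, starting from $S_{\le-1}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $I=\I(q,\F)$. By Proposition~\ref{prop:key} and Lemma~\ref{lem:lift}, there is a set $B$ of at most $\delta$ monomials, all of degree less than $\rho$, which spans $S/I$ and satisfies
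$$S_{\le\rho}=\Span(B)+T_\rho .$$
By Theorem~\ref{thm:count}, $B$ is a basis of $S/I$ and $|B|=\delta$. Thus $\Span(B)\cap I=0$, and therefore $I\cap S_{\le\rho}=T_\rho$.

Every monomial of degree $\rho$ is congruent modulo $I$ to a polynomial of lower degree, so it is a grevlex leading monomial of $I$. Hence the reduced grevlex basis consists of polynomials of degree at most $\rho$, and it lies in $I\cap S_{\le\rho}=T_\rho$.
\end{proof}

\subsection{Complexity analysis}

In this subsection we assume \eqref{eq:hyp} and put $N=\dim S_{\le\rho}=\binom{n+\rho}{n}$.

\begin{lemma}\label{lem:cost}
On a generic system, the algorithm of Theorem~\ref{thm:main} returns a lexicographical Gr\"obner basis in $N^{O(1)}$ operations.
\end{lemma}

\begin{proof}
The numbers $n$, $\delta$ and $\binom n{p+1}$ are at most $N$. Indeed, they count the variables, the elements of $B$, and the squarefree monomials of degree $p+1\le2p\le\rho$. The minors have degree at most $e_0+\dots+e_p\le\rho$. So they can be computed in the ring $S/\langle X_1,\ldots,X_n\rangle^{\rho+1}$, where each ring operation costs $O(N^2)$.

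The Macaulay matrix in degree $\rho$ has $N$ columns and at most $\bigl(p+\binom n{p+1}\bigr)N\le2N^2$ rows. By Theorem~\ref{thm:main}(i), the reduced grevlex basis consists of those rows of its reduced echelon form whose leading monomials are minimal for divisibility. Finally, FGLM costs $O(n\delta^3)$. Each step is polynomial in $N$.
\end{proof}

\begin{lemma}\label{lem:size}
We have $N\le(6A)^n$. If $(p,d_0,d_1)\ne(1,1,2)$, then $N\le\delta^{4\log A/\log G}$.
\end{lemma}

\begin{proof}
Since $d_0-p\le e$,
$$n+\rho=(n-p-1)e+d_0-p+2(d_1+\dots+d_p)\le2nA .$$
With $n!\ge(n/3)^n$, this gives $N\le(2nA)^n/n!\le(6A)^n$.

Suppose that $e\ge2$. Then $A\ge2$, so $N\le A^{4n}=(G^n)^{4\log A/\log G}$. Moreover $G^n=d_1\cdots d_p\,e^{n-p}$ is one of the terms of \eqref{eq:delta}, so $G^n\le\delta$.

Suppose that $e=1$, so that $d_1=\dots=d_p=2$ and $e_0\in\{0,1\}$. Here $A$ can be close to $1$, and we count directly. Put $m=n-p$ and $k=p+e_0-1$. Then $\delta=2^p\binom{m+k}{k}$ and $\rho=2p+e_0\le3p$. Outside the excluded case we have $k\ge1$, so $\rho\le2k+2\le4k$. A monomial of degree at most $\rho$ is therefore the product of a monomial of degree at most $3p$ in the first $p$ variables and of four monomials of degree at most $k$ in the other $m$ variables. Hence
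$$N\le\binom{4p}{p}\binom{m+k}{k}^4\le2^{4p}\binom{m+k}{k}^4=\delta^4 .$$
This suffices, since $A\ge G>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Combine Lemmas~\ref{lem:cost} and~\ref{lem:size}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Lemma~\ref{lem:cost} it suffices to bound $N$. Since $A\le D$ and $D\ge2$, we have $N\le(6D)^n\le D^{4n}$. If $D\ge3$, then $D\le e^2$ and $e^{n-p}\le\delta$, so $N\le\delta^{8n/(n-p)}$. If $D=2$, then $\rho\le2p+1$, so $N\le(n+1)^{2p+1}$.
\end{proof}

\begin{remark}[the excluded case]\label{rem:exception}
Let $(p,d_0,d_1)=(1,1,2)$. The cost is $n^{O(1)}$ by Corollary~\ref{cor:main}. Here $\delta=2$ and $\log A/\log G=n\log_2(1+1/n)<2$, so the bound of Theorem~\ref{thm:main}(ii) would be an absolute constant. This is impossible, for the following reason.

Take generic $q=a^{\mathsf T}x+a_0$ and $f_1=x^{\mathsf T}Qx+b^{\mathsf T}x+c$, with $Q$ symmetric. The two critical points are $z\pm tQ^{-1}a$, where $z=-\frac12Q^{-1}b$ and $t\ne0$, and their last coordinates differ. A lexicographical Gr\"obner basis with $X_n$ smallest contains a quadratic polynomial in $X_n$ with these two roots. So $-2z_n$ is the quotient of two coefficients of the output. It depends on all $n$ entries of $b$, and an operation has only two operands, so at least $n-2$ operations are needed. The proof in \cite{Spa} passes over this case through the inequality $n\le2\binom{n-1}{p-1}$, which fails for $p=1$ and $n\ge3$.
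\end{remark}

\section{Proof of Theorem~\ref{thm:count}}\label{sec:count}

Nie and Ranestad use intersection theory. We show here that the inequality we quoted also follows from the splitting of Section~\ref{sec:main}. We work over $\C$. Proposition~\ref{prop:key} and Lemma~\ref{lem:lift} hold over $\C$ with the same proofs, and they do not use Theorem~\ref{thm:count}. They show that the ideal of a generic system has finitely many zeros.

Let $0\le p\le n$. Call a system \emph{rich} if its Lagrangian $L=q+\sum_i\lambda_if_i$ has at least $\delta(n,p)$ critical points $(x,\lambda)\in\C^{n+p}$ with invertible Hessian matrix. At such a point $x$ is a zero of $\I(q,\F)$, and the gradients of the $f_i$ are independent, so $x$ determines $\lambda$. It is therefore enough to show that a generic system is rich. The set of rich systems is constructible by Chevalley's theorem, and it is open in the Euclidean topology by the implicit function theorem. So once again one example suffices, and we use induction on $n$.

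Put $h_d(y)=y^d-y$. For $d\ge2$, both $h_d$ and $h_d'$ have simple roots. If $p=0$, take $q=\sum_jh_{d_0}(X_j)$; there is nothing to prove when $d_0=1$. If $p=n$, take $f_i=h_{d_i}(X_i)$ and any $q$.

Let $0<p<n$, $h=h_{d_p}$ and $y=X_n$. By induction, choose $\sigma=(q,f_1,\ldots,f_{p-1})$ and $g$ in $n-1$ variables such that $\sigma$ is rich, $\I(\sigma)$ has finitely many zeros, and $(\sigma,g+h(c))$ is rich for each root $c$ of $h'$. After adding a small constant to $g$, we also have
\begin{equation}\label{eq:avoid}
g(x)+h(c)\ne0\quad\text{for every zero $x$ of $\I(\sigma)$ and every root $c$ of $h'$.}
\end{equation}
Put $f_p=g+h(y)$. Then $\partial L/\partial y=\lambda_ph'(y)$, and $L$ has two families of critical points.
\begin{itemize}
\item Take for $y$ one of the $e_p$ roots $c$ of $h'$, and take a nondegenerate critical point of the Lagrangian of $(\sigma,g+h(c))$. By \eqref{eq:avoid}, $\lambda_p\ne0$. Adjoining $y$ multiplies the Hessian determinant by $\lambda_ph''(c)\ne0$.
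\item Take a nondegenerate critical point $(x,\lambda_1,\ldots,\lambda_{p-1})$ of the Lagrangian of $\sigma$, put $\lambda_p=0$, and take for $y$ a root of $h(y)+g(x)$. By \eqref{eq:avoid} there are $d_p$ such roots, all simple. Adjoining $y$ and $\lambda_p$ multiplies the Hessian determinant by $-h'(y)^2\ne0$.
\end{itemize}
The two families are disjoint. Together they contain at least $e_p\,\delta(n-1,p)+d_p\,\delta(n-1,p-1)$ points, which is $\delta(n,p)$ by \eqref{eq:recdelta}. So $(q,\F)$ is rich.\qed

\begin{thebibliography}{99}

\bibitem{Ber}
S.~J. Berkowitz.
On computing the determinant in small parallel time using a small number of processors.
\emph{Inform. Process. Lett.}, 18:147--150, 1984.

\bibitem{FGLM}
J.-C. Faug\`ere, P.~Gianni, D.~Lazard, and T.~Mora.
Efficient computation of zero-dimensional Gr\"obner bases by change of ordering.
\emph{J. Symbolic Comput.}, 16:329--344, 1993.

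\bibitem{FSS}
J.-C. Faug\`ere, M.~Safey El Din, and P.-J. Spaenlehauer.
Critical points and Gr\"obner bases: the unmixed case.
In \emph{ISSAC 2012}, pages 162--169. arXiv:1202.0179.

\bibitem{GNS}
S.~Gopalakrishnan, V.~Neiger, and M.~Safey El Din.
Optimized Gr\"obner basis algorithms for maximal determinantal ideals and critical point computations.
arXiv:2402.07353, 2024.

\bibitem{GMN}
E.~Gorla, J.~C. Migliore, and U.~Nagel.
Gr\"obner bases via linkage.
\emph{J. Algebra}, 384:110--134, 2013. arXiv:1008.5314.

\bibitem{HSSV}
J.~D. Hauenstein, M.~Safey El Din, \'E.~Schost, and T.~X. Vu.
Solving determinantal systems using homotopy techniques.
\emph{J. Symbolic Comput.}, 104:754--804, 2021. arXiv:1802.10409.

\bibitem{KMMNP}
J.~O. Kleppe, J.~C. Migliore, R.~Mir\'o-Roig, U.~Nagel, and C.~Peterson.
Gorenstein liaison, complete intersection liaison invariants and unobstructedness.
\emph{Mem. Amer. Math. Soc.}, 154(732), 2001.

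\bibitem{Laz}
D.~Lazard.
Gr\"obner bases, Gaussian elimination and resolution of systems of algebraic equations.
In \emph{EUROCAL '83}, LNCS 162, pages 146--156. Springer, 1983.

\bibitem{Mac}
F.~S. Macaulay.
\emph{The Algebraic Theory of Modular Systems}.
Cambridge University Press, 1916.

\bibitem{NR}
J.~Nie and K.~Ranestad.
Algebraic degree of polynomial optimization.
\emph{SIAM J. Optim.}, 20:485--502, 2009. arXiv:0802.1233.

\bibitem{ST}
M.~Sebastiani and R.~Thom.
Un r\'esultat sur la monodromie.
\emph{Invent. Math.}, 13:90--96, 1971.

\bibitem{Spa}
P.-J. Spaenlehauer.
On the complexity of computing critical points with Gr\"obner bases.
\emph{SIAM J. Optim.}, 24:1382--1401, 2014. Our references are to the version arXiv:1309.2138.

\end{thebibliography}

\end{document}
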